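# Bayesian Variable Selection at a Sharp Separation for Ultrahigh-dimensional Linear Models with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian variable selection in a linear model with a fixed design and $p_n$ regressors, where $\log p_n$ may be of order $n$ or larger. We combine a conjugate prior on all $2^{p_n}$ models with a rule that chooses one hyperparameter from the data. The method uses no knowledge of the sparsity, the error variance or the error distribution. It is shown to be model selection consistent with no eigenvalue condition on the design, for independent errors that may be heavy-tailed, discrete or heteroscedastic. The separation required per omitted regressor is $(1+\epsilon)\Gamma_n$, where $\Gamma_n$ is the largest part of the error sum of squares that $\log p_n$ nats of information can explain. For Gaussian errors $\Gamma_n=n\sigma^2(1-p_n^{-2/n})$. No choice of the hyperparameter can lower the constant in front of $\Gamma_n$ below one. For Gaussian and contaminated Gaussian errors with $\log p_n/n$ small, no procedure of any kind can do so.

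**Keywords:** Model selection consistency, Heavy-tailed errors, Empirical Bayes, Stability.

## 1 Introduction

Genetic and other high-throughput studies often record thousands of regressors on a few dozen subjects. With so many candidates, some inactive regressor will fit a substantial part of the noise. How much it fits depends on the whole error distribution, and not only on its variance. A selection method must charge more than this amount for each regressor, although the error distribution is rarely known.

The frequentist theory measures the difficulty of selection by the squared distance from the true mean to a wrong model, per omitted regressor. Shen et al. (2012) and Guo et al. (2020) show that a separation of order $\sigma^2\log p_n$ suffices for light-tailed errors, given a suitable penalty or the true model size. Zhang et al. (2026) study complexity penalties for correlated designs. Roy et al. (2022) obtain the sharp constant for best subset selection with independent random regressors. Kim et al. (2012) show that the number of regressors an information criterion can handle depends on the tails of the errors.

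On the Bayesian side, convergence of the posterior probability of the true model to one is proved by Narisetty and He (2014), Castillo et al. (2015), Yang et al. (2016) and Rossell (2022), mainly for Gaussian errors with $\log p_n=o(n)$. Chae et al. (2019) and Lee et al. (2021) put a prior on a smooth error density; the former require roughly $(s_n\log p_n)^6\ll n$, where $s_n$ is the true model size. Hadj-Amar and Jewson (2026) specify only a mean and a variance, and derive the asymptotics of pairwise Bayes factors.

The closest work is Mukhopadhyay and Dutta (2016), hereafter MD, who allow $\log p_n=O(n)$. Their Theorem 3.1 assumes Gaussian errors of known variance, a fixed $s_n$, eigenvalue bounds, and a separation of at least $6\sigma^2s_n\log p_n$. For unknown variance, their Theorem 3.3 doubles the separation, restricts $\log p_n/n$, and requires the whole design to have bounded rank.

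We improve these theorems in three ways. First, one fully specified method is consistent without knowledge of the error distribution, under a moment condition only. Second, the conditions on eigenvalues, rank and sparsity, and the upper bound on $p_n$, are removed. Third, the separation is reduced to a sharp level. For Gaussian errors this level is at most $(2+\epsilon)\sigma^2\log p_n$ per omitted regressor. The method differs from that of MD, and Theorem 4.1(b) shows that their posterior cannot have these properties.

Several ingredients are borrowed. Choosing the temperature of a posterior from the data follows Grünwald and van Ommen (2017). Stability has guided selection in Jiang et al. (2008) and Meinshausen and Bühlmann (2010), and Thakurta and Smith (2013) use the distance to instability of a selected model. Bounding selection bias by mutual information is due to Russo and Zou (2020). The Gaussian value of $\Gamma_n$ corresponds to the spherical cap bound of Zhang (2017). Lemma 5.3 is a dual form of Maurey's averaging argument (Pisier (1981)), and Theorem 4.2 uses the low-weight codes familiar from capacity per unit cost (Verdú (1990)).

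Section 2 describes the prior and the selection rule. Section 3 gives the consistency results, and Section 4 shows that they are sharp. All proofs are in Section 5.

## 2 The Proposed Prior and Model Selection Rule

### 2.1 Setup

Let $X$ be a non-stochastic $n\times p_n$ matrix. A model $M_\alpha$ is indexed by a set $\alpha\subseteq\{1,\dots,p_n\}$. Its design $X_\alpha$ has rank $r_\alpha$, and $P_\alpha$ is the projection onto the span of $X_\alpha$. The data follow

$$y=\mu+e,\qquad \mu=X_{\alpha_c}\beta_{\alpha_c},\tag{2.1}$$

where $\alpha_c$ is the true model, of size $s_n\ge0$. The errors $e_1,\dots,e_n$ are independent, with mean zero and finite variances. Their laws may depend on $i$ and $n$. When we call them i.i.d., their common law is free of $n$ and has variance $\sigma^2>0$.

We write $R_\alpha=\|(I-P_\alpha)y\|^2$ for the residual sum of squares, and $d(\alpha,\alpha')$ for the size of the symmetric difference of two models. The model $M_\alpha$ adds $k(\alpha)=|\alpha\setminus\alpha_c|$ inactive regressors and omits $l(\alpha)=|\alpha_c\setminus\alpha|$ active ones.

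### 2.2 Prior Specification

Fix a tolerance $\eta_n\in(0,1/4]$, and define $g_n$ by $(p_n-1)\sqrt{1+g_n}=p_n^{2/\eta_n}$. The model prior is

$$P(M_\alpha)\propto(p_n-1)^{-|\alpha|}(1+g_n)^{-(|\alpha|-r_\alpha)/2}.$$

This is the Bernoulli$(1/p_n)$ prior of MD, with an extra charge for linearly redundant columns.

Under $M_\alpha$ we use the working likelihood $N(X_\alpha\beta_\alpha,\phi I)$ and the prior $X_\alpha\beta_\alpha\sim N(0,g_n\phi P_\alpha)$ of Zellner (1986). The marginal law of $y$ is then $N(0,\phi(I+g_nP_\alpha))$. The working variance $\phi$ is a hyperparameter, which we express through $\lambda=4\phi(1+g_n)\log p_n/(g_n\eta_n)$. The posterior becomes

$$P_\lambda(M_\alpha\mid y)\propto p_n^{-2C_\lambda(\alpha)/(\eta_n\lambda)},\qquad C_\lambda(\alpha)=R_\alpha+\lambda|\alpha|.\tag{2.2}$$

### 2.3 Model Selection Rule

Call $M_\alpha$ *decisive at* $\lambda$ if

$$P_\lambda(M_{\alpha'}\mid y)\le p_n^{-2d(\alpha,\alpha')}P_\lambda(M_\alpha\mid y)\quad\text{for every }\alpha'.$$

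By (2.2), this says that the margin

$$\rho_\lambda(\alpha;y)=\min_{\alpha'\ne\alpha}\frac{C_\lambda(\alpha')-C_\lambda(\alpha)}{\lambda\,d(\alpha,\alpha')}\tag{2.3}$$

is at least $\eta_n$. At most one model has a positive margin. Given a floor $\lambda_0=\lambda_{0,n}>0$, the rule has two steps.

1. *Calibration.* Let $\hat\lambda$ be the smallest $\lambda\ge\lambda_0$ at which some model is decisive.
2. *Selection.* Report the posterior $P_{\hat\lambda}$ and its mode $\hat\alpha$.

The smallest value exists, since the margins are continuous in $\lambda$ and the empty model is decisive for large $\lambda$. Our default choices are

$$\eta_n=\frac1{4+\log n},\qquad\lambda_0=\frac{n\wedge\log p_n}{\log n}.\tag{2.4}$$

**Remark 2.1.** A decisive model has posterior probability at least $(1+p_n^{-2})^{-p_n}\ge1-1/p_n$. The calibrated posterior is therefore concentrated by construction. What must be proved is that it is concentrated on the true model.

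**Remark 2.2.** The rule involves a search over the model space. We make no claim about its computational cost.

## 3 Consistency of the Proposed Prior

Two features of the errors enter the results. The first is $\omega_n=E\max_ie_i^2$. The second is

$$\Gamma_n=\mathcal G(\log p_n),\qquad\mathcal G(H)=\sup\left\{E\|E(e\mid J)\|^2:\ I(e;J)\le H\right\}.$$

Here $J$ ranges over finitely valued random variables jointly distributed with $e$, and $I$ is mutual information in nats.

For i.i.d. errors, let $D(R)=\inf\{E(e_1-V)^2:I(e_1;V)\le R\}$ be Shannon's distortion-rate function. It is convex and non-increasing, with $D(0)=\sigma^2$. Also $D(R)\le\sigma^2e^{-2R}$, with equality for Gaussian errors (Gallager (1968, Chapter 9)). By Lemma 5.1,

$$n\sigma^2(1-p_n^{-2/n})\ \le\ \Gamma_n=n\left\{\sigma^2-D\left(\frac{\log p_n}n\right)\right\}\ \le\ n\sigma^2,\tag{3.1}$$

and Gaussian errors attain the lower bound. The same lemma gives $\Gamma_n\le2\nu\log p_n$ for *sub-Gaussian* errors, meaning that $E\exp(te_i)\le\exp(\nu t^2/2)$ for all $t$ and $i$.

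### 3.1 Results for Independent Errors

Put $\lambda_*=\Gamma_n\vee\lambda_0$. We make two assumptions.

- **(C1)** $p_n\to\infty$ and $\omega_n\{\log(s_n+2)+\eta_n^{-3}\}=o(\lambda_0)$.
- **(C2)** There are a constant $A>1$ and an integer $m\ge2$, both free of $n$, such that
$$\frac1A+\frac1m<\liminf_{n\to\infty}\frac{1-\eta_n}{1+\eta_n}$$
and
$$\mu'(I-P_\alpha)\mu\ge A\lambda_*\,l(\alpha)\quad\text{whenever }k(\alpha)\le m^2l(\alpha).$$

Assumption (C1) keeps the floor above the contribution of any single error. It puts no upper bound on $p_n$.

Assumption (C2) is an identifiability condition, and it is the only condition on the design or the coefficients. It asks for a distance proportional to the number of omitted regressors, whereas (A4) of MD asks for a distance proportional to $s_n$. If $\eta_n\to0$, any $A>1$ is allowed once $m$ is large enough. Inactive regressors may be exactly collinear.

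#### 3.1.1 Model Selection Consistency

**Theorem 3.1.** *Consider the model (2.1). Under (C1) and (C2), $P(\hat\alpha=\alpha_c)\to1$. Consequently, with all $2^{p_n}$ models competing,*
$$P_{\hat\lambda}(M_{\alpha_c}\mid y)\xrightarrow{p}1.$$

The proof also shows that the ordinary posterior $P_\lambda$ is consistent when $\lambda$ is a suitable constant multiple of $\lambda_*$. That choice requires the error distribution. The next result explains why the rule can do without it.

#### 3.1.2 Consistency of the Model Selection Rule

**Theorem 3.2.** *Consider the model (2.1). For every $n$, every $p_n\ge2$, every design and every coefficient vector,*
$$P\big(M_{\alpha_c}\text{ is decisive at some }\lambda\ge\lambda_0,\text{ but }\hat\alpha\ne\alpha_c\big)\le\frac{10^5\,\omega_n}{\eta_n^3\lambda_0}.$$

No separation is assumed here. On every design, the rule does almost as well as an oracle who knows $\alpha_c$ and searches for a value of $\lambda\ge\lambda_0$ that makes it decisive. The reason is that, at a given $\lambda$, only one non-random model has an appreciable chance of being decisive (Lemma 5.5). A non-random model cannot fit much of the noise.

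### 3.2 Results for Known Error Variance

When $\sigma^2$ is known and $p_n$ grows exponentially, two moments are enough.

**Corollary 3.1.** *Let the errors be i.i.d. with known variance $\sigma^2$ and otherwise arbitrary. Let $s_n$ be bounded and $\liminf(\log p_n)/n>0$. Take $\eta_n$ constant and $\lambda_0=n\sigma^2(1-p_n^{-2/n})$. Then $\lambda_*=\Gamma_n$, and the method is model selection consistent under (C2).*

### 3.3 Results for Unknown Error Variance

**Corollary 3.2.** *Let $\log p_n\ge b_0n^{1-r}$ for some $b_0>0$ and $0\le r<1$. Let the errors be i.i.d. with $E|e_1|^q<\infty$ for some $q>2/(1-r)$. Suppose that, for some integer $m\ge2$ and some $A>m/(m-1)$,*
$$\mu'(I-P_\alpha)\mu\ge A\,\Gamma_n\,l(\alpha)\quad\text{whenever }k(\alpha)\le m^2l(\alpha).\tag{3.2}$$
*Then the method with the default choices (2.4) is model selection consistent.*

**Remark 3.1.** Corollary 3.2 covers every case of Theorems 3.1 and 3.3 of MD. With $m=2$, the models in (3.2) have at most $4s_n$ columns. For Gaussian errors $\Gamma_n\le2\sigma^2\log p_n$. Hence their (A4), and also their stronger (B4), imply (3.2) with $A=3$. Their assumptions (A2), (A3) and (B1), and the bound on $b_0$ in (B2), are not used.

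## 4 Sharpness of the Separation

The first result shows that $\Gamma_n$ is the exact worst-case threshold for the posteriors (2.2). It applies separately to each error distribution.

**Theorem 4.1.** *Let the errors be i.i.d., let $p_n\to\infty$, and let $(\log p_n)/n\to b\in[0,\infty]$. If $b=0$, assume that the errors are sub-Gaussian. In each part below, $\alpha_c=\{1\}$, all columns have length $\sqrt n$, and $\mu'(I-P_\alpha)\mu=\|\mu\|^2$ for every $\alpha\not\ni1$.*

*(a) For every $A\in(0,1)$ there are designs such that, if $\|\mu\|^2=A\Gamma_n$, then with probability tending to one*
$$\sup_{\lambda>0}P_\lambda(M_{\alpha_c}\mid y)\le1/2.$$
*The same bound holds for the posteriors of MD, for every $g_n$, with known or unknown variance.*

*(b) If $\liminf\Gamma_n/(\sigma^2\log p_n)>5$, there are designs on which the posterior probability of $M_{\alpha_c}$ under the prior in Theorem 3.1 of MD tends to zero in probability, however large $\|\mu\|$ is.*

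**Remark 4.1.** Part (b) applies to Laplace errors, and to Student errors of finite variance, for all small $b>0$. To see this, let $\pi=P(e_1>t)$ with $t>0$. The indicator of $e_1>t$ has entropy $R\le\pi\{1+\log(1/\pi)\}$ and explains variance at least $\pi t^2$. Hence
$$\{\sigma^2-D(R)\}/R\ge t^2/\{1+\log(1/\pi)\}\to\infty\quad\text{as }t\to\infty.$$
The left side is non-increasing in $R$, so it exceeds $5\sigma^2$ for all small $R$. On the same designs, Corollary 3.2 gives consistency of our method as soon as $\|\mu\|^2\ge(1+\epsilon)\Gamma_n$.

The second result concerns all procedures, including those that know the error distribution and $s_n$.

**Theorem 4.2.** *Let the errors be i.i.d. copies of $\sqrt WZ$, where $Z\sim N(0,1)$ is independent of $W>0$, and suppose that they have a bounded density. Let $\nu\in(0,\infty]$ be the essential supremum of $W$. For every $C\in(0,2\nu)$ and every integer $K\ge1$, there is $b_1>0$ with the following property. If $p_n\to\infty$ and $\log p_n\le b_1n$, there are designs with columns $x_1,\dots,x_{p_n}$ such that*

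*(i) for large $n$, $x_j'(I-P_\alpha)x_j\ge C\log p_n$ whenever $j\notin\alpha$ and $|\alpha|\le K$;*

*(ii) every selector $\tilde\alpha$ satisfies $p_n^{-1}\sum_jP_{\mu=x_j}(\tilde\alpha=\{j\})\to0$.*

If $\nu<\infty$, as for Gaussian and contaminated Gaussian errors, then $\Gamma_n\le2\nu\log p_n$. Taking $C=2A\nu$ and $K=m^2$ shows that (3.2) with $A<1$ is not sufficient for any procedure. If $\nu=\infty$, no fixed multiple of $\log p_n$ is sufficient.

We do not claim optimality among all procedures for other error laws, or for large values of $(\log p_n)/n$.

## 5 Appendix

We omit the subscript $n$, and write $L=\log p$ and $S=\alpha_c$.

### 5.1 Auxiliary Results

We use three published results.

- **Efron–Stein inequality** (Boucheron et al. (2013, Theorem 3.1)). Let $y$ have independent coordinates, and let $y^{(i)}$ be $y$ with its $i$th coordinate replaced by an independent copy. For square integrable $f(y)$, we have $\operatorname{Var}f(y)\le\sum_iE\{f(y^{(i)})-f(y)\}_+^2$.
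- **Convex concentration** (Boucheron et al. (2013, Theorem 6.10)). Let $z$ have independent coordinates in $[-M,M]$, and let $f$ be convex and 1-Lipschitz. For $t>0$, we have $P\{f(z)>Ef(z)+t\}\le\exp\{-t^2/(8M^2)\}$.
- **Source coding theorem** (Gallager (1968, Sections 9.3 and 9.6)). For i.i.d. errors and any $R,\epsilon>0$, there are sets $\mathcal C_N\subset\mathbb R^N$ of at most $e^{NR}$ points such that $\min_{c\in\mathcal C_N}\sum_{i\le N}(e_i-c_i)^2\le N\{D(R)+\epsilon\}$ with probability tending to one as $N\to\infty$.

**Lemma 5.1.**

*(a) $\mathcal G(cH)\le c\,\mathcal G(H)$ for $c\ge1$.*

*(b) If $u_1,\dots,u_N$ are non-random vectors of length at most one, then $E\max_ju_j'e\le\mathcal G(\log N)^{1/2}$.*

*(c) For sub-Gaussian errors, $\mathcal G(H)\le2\nu H$.*

*(d) For i.i.d. errors, $\mathcal G(H)=n\{\sigma^2-D(H/n)\}$.*

*Proof.* (a) Replace $J$ by a new symbol with probability $1-1/c$, independently of everything else. Since $Ee=0$, this divides both $I(e;J)$ and $E\|E(e\mid J)\|^2$ by $c$.

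(b) Let $J$ be the maximizing index. Then $I(e;J)\le\log N$ and $Eu_J'e=E\{u_J'E(e\mid J)\}$. Apply the Cauchy–Schwarz inequality.

(c) Let $K_j$ be the Kullback–Leibler divergence of the law of $e$ given $J=j$ from the law of $e$. The variational formula for this divergence gives $t'E(e\mid J=j)\le K_j+\nu\|t\|^2/2$ for every $t\in\mathbb R^n$. Thus $\|E(e\mid J=j)\|^2\le2\nu K_j$. Now average over $j$.

(d) We have $E\|E(e\mid J)\|^2=n\sigma^2-E\|e-E(e\mid J)\|^2$. Independence gives $\sum_iI(e_i;J)\le I(e;J)\le H$. By convexity and monotonicity of $D$,
$$E\|e-E(e\mid J)\|^2\ge\sum_iD(I(e_i;J))\ge nD(H/n).$$
For the reverse inequality, take a nearly optimal $V$ in the definition of $D(H/n)$. Round it to finitely many values, which cannot increase the information. Let $J$ consist of independent copies of $V$, one for each coordinate. ∎

**Lemma 5.2.** *Assume (C1). For $T\subseteq S$ and $U\subseteq S^c$, let $Q_{T,U}$ be a non-random orthogonal projection of rank at most $|U|+2$. For every $\delta>0$, with probability tending to one,*
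$$\|Q_{T,U}e\|^2\le\lambda_*\{|U|+\delta(|U|+|T|)\}\quad\text{for all }(T,U)\ne(\emptyset,\emptyset).$$

*Proof.* Put $l=|T|$ and $Z_{T,k}(e)=\max_{|U|=k}\|Q_{T,U}e\|$. This function is convex and 1-Lipschitz.

For $k=0$ we have $EZ_{T,0}(e)\le\sqrt{2\omega}$. For $k\ge1$, cover the unit ball in the range of each $Q_{T,U}$ by a $(1/L)$-net. These nets have $N\le p^k(3L)^{k+2}$ points in all, so $\log N\le(1+o(1))kL$ uniformly in $k$. The maximum of $u'e$ over these points is at least $(1-1/L)Z_{T,k}(e)$. Parts (a) and (b) of Lemma 5.1 give
$$EZ_{T,k}(e)\le(1+o(1))\sqrt{k\lambda_*},$$
uniformly in $T$ and $k\ge1$.

By (C1), we can choose $M>0$ with $\omega=o(M^2)$ and $M^2\log(s+2)=o(\lambda_0)$. Put $\tilde e_i=e_i1(|e_i|\le M)$. Then $P(\tilde e\ne e)\le\omega/M^2\to0$. The events $\{|e_i|>M\ge\max_{j\ne i}|e_j|\}$ are disjoint, so independence gives
$$P(\tilde e=e)\sum_iE\{e_i^21(|e_i|>M)\}\le\omega.$$
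For large $n$ it follows that $E\|e-\tilde e\|^2\le2\omega$. Hence $EZ_{T,k}(\tilde e)\le EZ_{T,k}(e)+\sqrt{2\omega}$.

Fix $\epsilon\in(0,1)$. By convex concentration, the probability that some $Z_{T,k}(\tilde e)$ with $k+l\ge1$ exceeds its mean by more than $\epsilon\sqrt{(k+l)\lambda_*}$ is at most
$$\sum_{k+l\ge1}(s+2)^l\exp\{-\epsilon^2(k+l)\lambda_0/(8M^2)\}\to0.$$
Since $\omega=o(\lambda_*)$, with probability tending to one we have
$$Z_{T,k}(e)\le\sqrt{k\lambda_*}+2\epsilon\sqrt{(k+l)\lambda_*}$$
for all such $T$ and $k$. Square this bound and take $8\epsilon\le\delta$. ∎

**Lemma 5.3.** *Let $V\subseteq\mathbb R^n$ be non-empty, and put $\theta=1-1/m$. Suppose that every average of $m$ points of $V$, with repetitions allowed, has squared length at least $\Delta$. Then there are $c\in\mathbb R^n$ and $\Delta'\ge\Delta\vee\|c\|^2$ such that*
$$\|v\|^2\ge\Delta'+\theta\|v-c\|^2\quad\text{for all }v\in V.$$

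*Proof.* Let $\mathcal K$ be the closed convex hull of $\{(v,\|v\|^2):v\in V\}$. Every $(x,t)\in\mathcal K$ satisfies $t\ge\|x\|^2$. Put $\psi(x,t)=\theta\|x\|^2+t/m$.

At a finite convex combination of the points $(v,\|v\|^2)$, the value of $\psi$ is the expected squared length of the average of $m$ independent draws with the same weights. Hence $\psi\ge\Delta$ on $\mathcal K$.

The sublevel sets of $\psi$ in $\mathcal K$ are compact. So $\psi$ attains its minimum $\Delta'$ at some $(c,t)$, and $\Delta'\ge\Delta\vee\|c\|^2$. The derivative of $\psi$ at this point towards $(v,\|v\|^2)$ is non-negative:
$$2\theta c'(v-c)+(\|v\|^2-t)/m\ge0.$$
Therefore
$$\|v\|^2-\theta\|v-c\|^2=\|v\|^2/m+2\theta c'v-\theta\|c\|^2\ge t/m+\theta\|c\|^2=\Delta'.\qquad∎$$

The next two lemmas compare a pair of models $\alpha\ne\alpha'$. In their proofs we write $k=|\alpha'\setminus\alpha|$, $l=|\alpha\setminus\alpha'|$, $d=k+l$, and
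$$a=\|(P_{\alpha\cup\alpha'}-P_\alpha)y\|,\qquad a'=\|(P_{\alpha\cup\alpha'}-P_{\alpha'})y\|.$$
Then
$$C_\lambda(\alpha')-C_\lambda(\alpha)=a'^2-a^2+\lambda(k-l).\tag{5.1}$$
If $\alpha$ minimizes $C_\lambda$, comparison with $\alpha\cup\alpha'$ gives
$$a^2\le\lambda k.\tag{5.2}$$

**Lemma 5.4.** *Let $0<t\le1$. If $\rho_\lambda(\alpha;y)\ge t$ and $\|w\|\le t\sqrt\lambda/6$, then $\rho_\lambda(\alpha;y+w)>0$.*

*Proof.* Fix $\alpha'\ne\alpha$ and put $a_0=a'\wedge\sqrt{2\lambda d}$. Then
$$a_0^2-a^2+\lambda(k-l)\ge t\lambda d.$$
This follows from (5.1) if $a_0=a'$, and from (5.2) otherwise. Passing from $y$ to $y+w$ changes each of $a$ and $a'$ by at most $r=\|w\|$. Thus, at $y+w$, the difference (5.1) is at least
$$(a_0-r)_+^2-(a+r)^2+\lambda(k-l)\ge t\lambda d-2(\sqrt2+1)r\sqrt{\lambda d}-r^2.$$
The right side is at least $t\lambda d\,(1-5/6-1/36)>0$. ∎

**Lemma 5.5.** *For every $\lambda>0$ and $0<t\le1/2$, there is a non-random model $\alpha_\lambda$ such that*
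$$P\{\rho_\lambda(\alpha;y)\ge2t\text{ for some }\alpha\ne\alpha_\lambda\}\le\frac{2000\,\omega}{t^2\lambda}.$$

*Proof.* Put $\xi=\omega/(t^2\lambda)$. We may assume that $\xi\le1/2000$. Define
$$\chi_\alpha(y)=1\wedge\{\rho_\lambda(\alpha;y)/t-1\}_+.$$
At each $y$, at most one of these functions is non-zero. Let $\delta_i$ be the change in the $i$th coordinate from $y$ to $y^{(i)}$. The $\delta_i$ are independent, and $E\max_i\delta_i^2\le4\omega$. By the Efron–Stein inequality,
$$\sum_\alpha\operatorname{Var}\chi_\alpha(y)\le E\sum_iB_i,\qquad B_i=\sum_\alpha\{\chi_\alpha(y^{(i)})-\chi_\alpha(y)\}_+^2\le1.\tag{5.3}$$
We split the sum over $i$ at the level $r=t\sqrt\lambda/6$.

*Large changes.* The indices with $|\delta_i|>r$ contribute at most $\tau=\sum_iP(|\delta_i|>r)$. By independence and Markov's inequality,
$$1-e^{-\tau}\le P(\max_i|\delta_i|>r)\le144\xi\le1/2.$$
Hence $\tau\le288\xi$.

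*Small changes.* Suppose that $|\delta_i|\le r$ and that the term of $\alpha$ in $B_i$ is positive. Then $\rho_\lambda(\alpha;y^{(i)})>t$ and $\rho_\lambda(\alpha;y)<2t\le1$. By Lemma 5.4, $\alpha$ is the unique minimizer of $C_\lambda$ at $y$. In particular, it is the same model for all such $i$.

Let $\alpha'$ attain the minimum in (2.3) at $y$, and put $Q=P_\alpha-P_{\alpha'}$. Using the same $\alpha'$ at $y^{(i)}$, we get
$$\rho_\lambda(\alpha;y^{(i)})-\rho_\lambda(\alpha;y)\le\frac{2\delta_i(Qy)_i+\delta_i^2Q_{ii}}{\lambda d}.$$
From (5.1), (5.2) and $\rho_\lambda(\alpha;y)\le1$, we have $a^2\le\lambda d$ and $a'^2\le2\lambda d$. So $\|Qy\|^2\le(a+a')^2\le6\lambda d$.

The matrix $Q$ is the difference of the projections $P_{\alpha\cup\alpha'}-P_{\alpha'}$ and $P_{\alpha\cup\alpha'}-P_\alpha$, whose ranks are at most $l$ and $k$. So $\sum_iQ_{ii}^2\le\operatorname{tr}Q^2\le d$. It follows that
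$$\sum_{i:|\delta_i|\le r}B_i\le\max_i\delta_i^2\ \frac{48\lambda d+2r^2d}{t^2\lambda^2d^2}\le\frac{49\max_i\delta_i^2}{t^2\lambda}.$$
The expectation of the right side is at most $196\xi$.

*Conclusion.* The sum of variances in (5.3) is at most $484\xi$. Since $\sum_\alpha\chi_\alpha\le1$, at most one model has $E\chi_\alpha>1/2$. Call it $\alpha_\lambda$, and choose $\alpha_\lambda$ arbitrarily if there is none. For every other model, Chebyshev's inequality gives
$$P\{\rho_\lambda(\alpha;y)\ge2t\}=P(\chi_\alpha=1)\le4\operatorname{Var}\chi_\alpha.$$
Summing over these models proves the lemma. ∎

### 5.2 Main Results

We begin with Theorem 3.2, which is used in the proof of Theorem 3.1.

**Proof of Theorem 3.2.** Suppose that $S$ is decisive at some $\lambda_1\ge\lambda_0$ and that $\hat\alpha\ne S$. Then $\hat\lambda\le\lambda_1$. Adding the inequalities $C_{\lambda_1}(\hat\alpha)>C_{\lambda_1}(S)$ and $C_{\hat\lambda}(S)>C_{\hat\lambda}(\hat\alpha)$ gives
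$$(\lambda_1-\hat\lambda)(|\hat\alpha|-s)>0.$$
So $|\hat\alpha|>s$ and $k(\hat\alpha)\ge1$. As $\hat\alpha$ is decisive at $\hat\lambda$,
$$\|(P_{S\cup\hat\alpha}-P_S)e\|^2=R_S-R_{S\cup\hat\alpha}\ge R_S-R_{\hat\alpha}\ge\eta\hat\lambda\,k(\hat\alpha).\tag{5.4}$$

Put $\zeta_j=\lambda_0(1+\eta/2)^j$ for $j\ge0$, and take $j$ with $\zeta_j\le\hat\lambda<\zeta_{j+1}$. For every $\alpha'$,
$$C_{\zeta_j}(\alpha')-C_{\zeta_j}(\hat\alpha)\ge\{\eta\hat\lambda-(\hat\lambda-\zeta_j)\}\,d(\hat\alpha,\alpha')\ge\tfrac12\eta\zeta_j\,d(\hat\alpha,\alpha').$$
Thus $\rho_{\zeta_j}(\hat\alpha;y)\ge\eta/2$. Let $\alpha_j$ be the non-random model of Lemma 5.5 for $\lambda=\zeta_j$ and $t=\eta/4$. There are two possibilities.

- If $\hat\alpha\ne\alpha_j$, the event in Lemma 5.5 occurs. For fixed $j$, its probability is at most $32000\,\omega/(\eta^2\zeta_j)$.
- If $\hat\alpha=\alpha_j$, then $k(\alpha_j)\ge1$, and (5.4) gives $\|(P_{S\cup\alpha_j}-P_S)e\|^2\ge\eta\zeta_jk(\alpha_j)$. For fixed $j$, the left side has mean at most $\omega k(\alpha_j)$. So this event has probability at most $\omega/(\eta\zeta_j)$.

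Since $\sum_j\zeta_j^{-1}\le3/(\eta\lambda_0)$, a union bound over $j$ completes the proof. ∎

**Proof of Theorem 3.1.** By (C1), the bound in Theorem 3.2 tends to zero. In view of Remark 2.1, it suffices to show that $S$ is decisive at some $\lambda_1\ge\lambda_0$ with probability tending to one.

By (C2), there is a constant $\bar\eta$ such that $\eta_n\le\bar\eta$ for large $n$ and $1/A+1/m<(1-\bar\eta)/(1+\bar\eta)$. We can therefore choose a constant $\gamma>1$ with
$$(1+\bar\eta)\gamma<A,\qquad\gamma\{1-\bar\eta-(1+\bar\eta)/m\}>1.\tag{5.5}$$
Take $\lambda_1=\gamma\lambda_*$. Writing $k=k(\alpha)$ and $l=l(\alpha)$, it is enough to prove that
$$R_S-R_\alpha\le\gamma\lambda_*\{(1-\bar\eta)k-(1+\bar\eta)l\}\quad\text{for all }\alpha\ne S.\tag{5.6}$$

Put $T=S\setminus\alpha$, $U=\alpha\setminus S$, and
$$V_{T,U}=\{(I-P_{S\setminus T})(X_Ut-\mu):t\in\mathbb R^k\}.$$
Then $R_\alpha=\min_{v\in V_{T,U}}\|(I-P_{S\setminus T})e-v\|^2$, while $R_S\le\|(I-P_{S\setminus T})e\|^2$. Hence
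$$R_S-R_\alpha\le\max_{v\in V_{T,U}}(2v'e-\|v\|^2).\tag{5.7}$$

For $T\ne\emptyset$, let $V_T$ be the union of the sets $V_{T,U}$ with $|U|\le ml$. An average of $m$ points of $V_T$ lies in some $V_{T,U'}$ with $|U'|\le m^2l$. Its squared length is at least $\mu'(I-P_{(S\setminus T)\cup U'})\mu$, which is at least $A\lambda_*l$ by (C2). Lemma 5.3 gives a non-random vector $c_T$ and a number $\Delta_T\ge A\lambda_*l\vee\|c_T\|^2$ such that
$$\|v\|^2\ge\Delta_T+\theta\|v-c_T\|^2\quad\text{for all }v\in V_T.\tag{5.8}$$

Put $c_\emptyset=0$. Let $Q_{T,U}$ project onto the linear span of $V_{T,U}$ and $c_T$, which has dimension at most $k+2$. We work on the event of Lemma 5.2, with a small fixed $\delta<1/4$.

*Case I: Supermodels and large non-supermodels ($k\ge ml$).* By (5.7),
$$R_S-R_\alpha\le\|Q_{T,U}e\|^2\le(1+2\delta)k\lambda_*.$$
The right side of (5.6) is at least $\gamma\{1-\bar\eta-(1+\bar\eta)/m\}k\lambda_*$. So (5.5) gives (5.6) when $\delta$ is small.

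*Case II: The remaining non-supermodels ($k<ml$).* By (5.7) and (5.8),
$$
\begin{aligned}
R_S-R_\alpha&\le2c_T'e-\Delta_T+\max_{v\in V_{T,U}}\{2(v-c_T)'e-\theta\|v-c_T\|^2\}\\
&\le2c_T'e-\Delta_T+\|Q_{T,U}e\|^2/\theta.
\end{aligned}
$$
Since $\Delta_T\ge\lambda_*l$, we have
$$|c_T'e|\le\|c_T\|\,\|Q_{T,\emptyset}e\|\le\sqrt{\Delta_T\,\delta\lambda_*l}\le\sqrt\delta\,\Delta_T.$$
Using $\theta\ge1/2$, we obtain
$$R_S-R_\alpha\le\lambda_*\left[\frac{1+\delta}\theta\,k-\{(1-2\sqrt\delta)A-2\delta\}\,l\right].$$
By (5.5), $1/\theta<\gamma(1-\bar\eta)$ and $A>\gamma(1+\bar\eta)$. So (5.6) again holds when $\delta$ is small. In both cases the choice of $\delta$ depends only on $A$, $m$, $\bar\eta$ and $\gamma$. ∎

**Proof of Corollaries 3.1 and 3.2.** In both cases (3.1) gives $\lambda_0\le\Gamma_n$ for large $n$, so only (C1) needs checking.

For Corollary 3.1, we have $\omega\le\epsilon n+nE\{e_1^21(e_1^2>\epsilon n)\}$ for every $\epsilon>0$. Thus $\omega=o(n)$, while $\lambda_0$ is of order $n$.

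For Corollary 3.2, we have $\omega\le(nE|e_1|^q)^{2/q}$. Condition (3.2) forces the active columns to be linearly independent, so $s\le n$. The left side in (C1) is therefore $O(n^{2/q}\log^3n)$. This is $o(\lambda_0)$, because $2/q<1-r$. ∎

**Proof of Theorem 4.1.** Fix $\epsilon\in(0,1)$ and put $G=\sigma^2-D$. We first choose a constant $R>0$ and integers $N\le n$, tending to infinity, such that for large $n$
$$NR\le L-1,\qquad NG(R)\ge(1-\epsilon/2)\Gamma_n.$$
If $b>0$, take $N=n$, and take $R<b$ close to $b$, or large when $b=\infty$. If $b=0$, the ratio $G(R)/R$ increases to a finite limit as $R\downarrow0$, by concavity and Lemma 5.1. In that case take $R$ small and $N=\lfloor(L-1)/R\rfloor$.

The source coding theorem gives at most $p-1$ points $c_j\in\mathbb R^N$, which we pad with zeros to lie in $\mathbb R^n$. Together with the law of large numbers, it allows us to choose them so that
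$$\|e\|^2-\min_j\|e-c_j\|^2\ge(1-3\epsilon/4)\Gamma_n$$
with probability tending to one.

Let $x_1$ be any vector of length $\sqrt n$. Take the non-zero vectors $(I-P_{\{1\}})c_j$, rescaled to length $\sqrt n$, as further columns. Fill the remaining columns with any vectors of length $\sqrt n$ orthogonal to $x_1$. Since $\|P_{\{1\}}e\|^2=O_p(1)$ and $\Gamma_n\to\infty$, with probability tending to one
$$\max_{j\ge2}\frac{(x_j'y)^2}n\ge\|(I-P_{\{1\}})e\|^2-\min_j\|e-c_j\|^2\ge(1-\epsilon)\Gamma_n.\tag{5.9}$$

(a) Take $\epsilon<1-A$. We have $(x_1'y)^2/n=(A+o_p(1))\Gamma_n$. By (5.9), with probability tending to one some $j\ge2$ has $(x_j'y)^2>(x_1'y)^2$. All the posteriors in the statement rank single columns of equal length by $(x_j'y)^2$. Each of them therefore prefers $\{j\}$ to $\{1\}$.

(b) MD use the Bernoulli$(1/p)$ prior and $\beta_\alpha\sim N(0,g\sigma^2I)$, with $p^2\le ng\le p^3$. Their posterior odds of $\{1,j\}$ against $\{1\}$ equal
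$$\frac{(1+ng)^{-1/2}}{p-1}\exp\left\{\frac{ng}{1+ng}\,\frac{(x_j'y)^2}{2n\sigma^2}\right\}.$$
The first factor is at least $p^{-5/2}/\sqrt2$. By (5.9) with $\epsilon$ small, the largest of these odds tends to infinity in probability. ∎

**Proof of Theorem 4.2.** Choose constants with $C<C'<2u<2\nu$, and then $u'<\infty$ with $P(u\le W\le u')>0$. The error density $f$ is at least a positive multiple of $\exp\{-x^2/(2u)\}$. As $f$ is also bounded, there is a constant $c>0$ with
$$\log\{f(x)/f(x+h)\}\le c+(x+h)^2/(2u)\quad\text{for all }x,h.\tag{5.10}$$
Fix $h$ so large that $c+(\sigma^2+h^2)/(2u)\le(1-2\epsilon)h^2/C'$ for some $\epsilon>0$. Put $N=\lfloor C'L/h^2\rfloor$, and choose $\delta>0$ with $(1-K\delta)C'>C$.

Two independent uniform $N$-subsets of $\{1,\dots,n\}$ share more than $\delta N$ points with probability at most $2^N(N/n)^{\delta N}$. If $b_1$ is small, this is at most $p^{-3}$ for large $n$. Hence there are $N$-subsets $F_1,\dots,F_p$ whose pairwise intersections have at most $\delta N$ points. Let $x_j$ equal $h$ on $F_j$ and zero elsewhere.

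Any $K$ other columns vanish simultaneously on at least $(1-K\delta)N$ points of $F_j$. The squared distance of $x_j$ from their span is thus at least $(1-K\delta)Nh^2$. This exceeds $CL$ for large $n$, which proves (i).

Let $\mathbb P_j$ be the law of $y$ when $\mu=x_j$, and $\mathbb P_0$ its law when $\mu=0$. Under $\mathbb P_j$,
$$\log\frac{d\mathbb P_j}{d\mathbb P_0}=\sum_{i\in F_j}\log\frac{f(e_i)}{f(e_i+h)}.$$
By (5.10) and the law of large numbers, this sum exceeds $(1-\epsilon)L$ with a probability that is free of $j$ and tends to zero. Hence
$$\frac1p\sum_j\mathbb P_j(\tilde\alpha=\{j\})\le o(1)+p^{-\epsilon}\sum_j\mathbb P_0(\tilde\alpha=\{j\})\le o(1)+p^{-\epsilon},$$
which proves (ii). ∎
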